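# The space requirement of exact Bayesian structure discovery in Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior probability of an arc in a Bayesian network on $n$ nodes can be computed in time and space about $2^n$ under an order-modular prior. Known exponential savings in space all cost an exponential factor in time. We prove that this is unavoidable for every exact algorithm over the reals that queries the local scores, even with subtraction, division, and branching. The product of time and space is $\Omega(2.732^n)$, and subexponential space forces time $3^{n-o(n)}$. The latter bound is tight for two-layer networks and for weighted set covers. For bounded indegree and a general order-modular prior, we place the optimal product between $\Omega(2.598^n)$ and $O(3.36^n)$, improving the previous upper bound of $O(3.864^n)$.

## 1 INTRODUCTION

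The Bayesian approach to structure discovery summarizes the data by posterior probabilities of arcs and other features of a directed acyclic graph (DAG) (Friedman and Koller, 2003). For $n$ nodes, these probabilities can be computed exactly in time $O^*(2^n)$ under an order-modular prior (Koivisto and Sood, 2004) and in time $O^*(3^n)$ under a structure-modular prior (Tian and He, 2009), where $O^*$ hides polynomial factors. Both algorithms store about $2^n$ numbers.

Parviainen and Koivisto (2010) reduced the space by summing over a family of partial orders that covers each linear order exactly once. With the bucket orders of Koivisto and Parviainen (2010), the time–space product falls from $4^n$ to about $3.93^n$. Ameli et al. (2026) and Dallant and Kozma (2026) replaced partial orders by general set systems, and Andoni et al. (2026) showed that the best product in that framework is about $3.1819^n$. That construction counts some linear orders repeatedly, which is harmless in optimization but not in exact summation. For summation, the best published product is $O(3.864^n)$ (Dallant and Kozma, 2026).

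These results leave open whether any tradeoff is needed. Their lower bounds concern one style of dynamic programming, and algebraic methods can escape such bounds. For the permanent and for Hamiltonian paths, inclusion–exclusion achieves time $O^*(2^n)$ in polynomial space (Ryser, 1963; Karp, 1982). One might hope for a similar formula for posterior probabilities. The classical technique for general time–space lower bounds (Borodin and Cook, 1982; Abrahamson, 1991) does not rule this out, because it needs a problem with many outputs.

In this paper, we show that no such formula or algorithm exists. Section 2 defines a model in which time counts only queries to the input and space counts only stored real numbers. In Section 3, we prove that computing one arc probability, or just comparing it with $1/2$, requires a time–space product of $\Omega(2.732^n)$. Thus time $O^*(2^n)$ requires space $\Omega(1.366^n)$. We also prove that subexponential space requires time $3^{n-o(n)}$. With bounded indegree and a general order-modular prior, the setting of Parviainen and Koivisto (2010), the product is still $\Omega(2.598^n)$. The proofs rest on a count of Taylor coefficients, given in Section 4. Finally, in Section 5, we nest two bucket orders to reach the product $O(3.36^n)$ in the bounded indegree setting.

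The lower bounds use no complexity assumption, but they do use exactness and an exponentially large table of input values. They do not apply to approximation, or to bounded indegree with a fixed prior, where the input has polynomial size. Our upper and lower bounds meet only in the two cases of Corollary 5.

## 2 PRELIMINARIES

We describe the problem, the model of computation, and the rank that we use to measure hardness. Logarithms are to base 2.

### 2.1 POSTERIOR PROBABILITIES OF ARCS

Let $N$ be a set of $n$ nodes. A DAG assigns each node $v$ a parent set $A_v \subseteq N\setminus\{v\}$. The *local score* $\beta_v(A_v)$ is a likelihood term multiplied by an arbitrary prior factor, so any table of positive scores can occur.

Under a *structure-modular* prior, a DAG has weight $\prod_v \beta_v(A_v)$. Under an *order-modular* prior, this weight is multiplied by the sum of $\prod_v \rho_v(L_v)$ over the linear orders $L$ compatible with the DAG, where $L_v$ is the set of predecessors of $v$. Write $\hat y(C)=\sum_{A\subseteq C}y(A)$ for the zeta transform of a set function $y$. The total order-modular weight is then

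$$\sum_L \prod_{v\in N}\alpha_v(L_v), \qquad \alpha_v=\rho_v\hat\beta_v. \tag{1}$$

We consider two settings, both with positive real inputs.

- *Free scores.* The input consists of all the $\beta_v(A)$. The prior is structure-modular, or order-modular with any fixed positive $\rho_v$, such as $\rho_v\equiv1$.
- *Free prior.* The prior is order-modular and parent sets have size at most a constant $k\ge1$. The input consists of their scores and all the values $\rho_v(A)$.

Fix an arc with head $z$. Let $W_1$ and $W_0$ be the total weights of the DAGs with and without the arc. Single out the variable $x_0=\beta_z(\emptyset)$ and write $W_0=x_0Q+Q'$, where $Q$ and $Q'$, like $W_1$, do not involve $x_0$. Define

$$f=\frac{W_1}{W_0+W_1},\qquad \psi=\frac{W_1-Q'}{Q}.$$

Then $f$ is the posterior probability of the arc, and $f>1/2$ if and only if $x_0<\psi$. Note that $\psi$ is positive on a nonempty open set of positive inputs: give a large score to a parent set of $z$ that contains the tail of the arc.

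### 2.2 PROGRAMS AND ALGORITHMS

A *program* has $S\ge1$ real registers, initially zero, and a finite sequence of instructions. A *read* copies an input variable to a register. An *update* replaces the register contents $s$ by $\Phi(s)$, where $\Phi$ is any real analytic map from an open subset of $\mathbb R^S$ to $\mathbb R^S$. The value of the program is the final content of the first register. It is analytic on the open set of inputs for which all updates are defined.

An *algorithm* is a possibly infinite tree of reads, updates, and *tests*. A test branches three ways on the sign of the first register. A leaf returns the first register or an answer yes or no. The *space* is $S$, and the *time* $T$ bounds the number of reads in a run. Thus arithmetic, logarithms, exponentials, comparisons, and all discrete memory are free of charge.

An algorithm *evaluates* a rational function if it returns its exact value, within time $T$, on a set of inputs of positive measure. This covers randomized algorithms that succeed with positive probability on each input, since one of the countably many finite coin sequences then works on such a set. An algorithm *decides the arc* if it determines whether $f>1/2$, within time $T$, on every positive input. It *solves the arc problem* if it evaluates $f$ or decides the arc.

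### 2.3 RANKS OF BLOCKS

Let $g$ be a rational function and $B$ a set of its variables, called a *block*. Consider the matrix with entries

$$\partial_{i_1}\cdots\partial_{i_j}\partial_i\, g,$$

whose rows are indexed by $(i_1,\dots,i_j)\in B^j$ and whose columns are indexed by all variables $i$. Let $r_j(g,B)$ be its largest rank at a real point where $g$ is defined. The minors are rational functions, so this rank is attained in every nonempty open set. In particular, we may bound it from below at a point with zero or negative coordinates.

## 3 LOWER BOUNDS FOR ARC PROBABILITIES

Consider an algorithm that solves the arc problem in time $T$ and space $S$. Let $g=f$ if it evaluates $f$, and $g=\psi$ otherwise. We will prove in Section 4 (Theorem 8) that if a random block $B$ contains each variable with probability at most $p$, then

$$\mathbb E\, r_j(g,B)\le 12\,(6S)^{j-1}\,p\,T \qquad\text{for all } j\ge1. \tag{2}$$

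Our task is thus to find small blocks of large rank.

We use the following template. Choose a base point and variables $y_i(A)$ that vanish at it, for $0\le i\le j$ and $A\subseteq V$, where $V$ is a set of $m$ nodes. Suppose that when only these variables vary,

- $x_0=1$ and $Q'=0$;
- $W_1$ is a multilinear form in the tables $y_0,\dots,y_j$;
- $Q$ has a value $c\neq0$ at the base point.

Then both $f=W_1/(Q+W_1)$ and $\psi=W_1/Q$ equal $W_1/c$ up to terms of degree at least $j+2$. Hence, at the base point, the derivative of $g$ with respect to $y_0(A_0),\dots,y_j(A_j)$ is $1/c$ times the corresponding coefficient of $W_1$.

### 3.1 FREE SCORES

Let $N$ consist of $V$ and the nodes $u_0,\dots,u_j,z$, so that $m=n-j-2$. Take the arc from $u_0$ to $z$. For $A\subseteq V$ put

$$y_0(A)=\beta_{u_0}(A),\qquad y_i(A)=\beta_{u_i}(A\cup\{u_{i-1}\}),\quad 1\le i\le j.$$

Call $A_1\cup\dots\cup A_j$ a *union of* $B$ if $y_i(A_i)\in B$ for $i=1,\dots,j$.

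**Lemma 1** *With free scores, $r_j(g,B)$ is at least the number of distinct unions of $B$.*

**Proof** Let the only nonzero scores at the base point be

$$\beta_z(\emptyset)=\beta_z(\{u_0,\dots,u_j\})=1,\qquad \beta_{u_i}(\{z\})=1 \quad (0\le i\le j),$$

$$\beta_v(\emptyset)=\beta_v(\{z\})=1,\qquad \beta_v(\{u_0\})=-1\quad (v\in V).$$

Clearly $Q'=0$. In a DAG contributing to $W_1$, every $u_i$ is a parent of $z$. So no $u_i$ has the parent $z$, and each contributes a factor $y_i(A_i)$. Thus $W_1$ is multilinear. Write $A=A_1\cup\dots\cup A_j$. It suffices to show that $c\ne0$ and that the coefficients of $W_1$ have the form $M(A,A_0)$ for a nonsingular matrix $M$.

First, let the prior be order-modular. The orders contributing to $W_1$ list $u_0,\dots,u_j,z$ in this sequence. For $v\in V$, the factor $\hat\beta_v(L_v)$ is $0$ if $v$ lies between $u_0$ and $z$, and $1$ otherwise. Grouping the orders by the set $C$ of predecessors of $u_0$ gives

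$$W_1=\sum_{C\subseteq V}c_C\prod_{i=0}^j\hat y_i(C),\qquad c_C>0. \tag{3}$$

Hence $M(A,A_0)=\sum_{C\supseteq A\cup A_0}c_C$. This matrix is the product of the inclusion matrix, a positive diagonal matrix, and the transposed inclusion matrix, so it is nonsingular. The orders contributing to $c$ have $z$ before every $u_i$. In them $\hat\beta_v(L_v)\in\{1,2\}$ for all $v\in V$, so $c>0$.

Second, let the prior be structure-modular, and fix $A_0,\dots,A_j$. A node $v\in V$ may always take the empty parent set. It may take $\{u_0\}$ exactly when $v\notin A_0$, and $\{z\}$ exactly when $v\notin A\cup A_0$. Every combination of these choices is acyclic: place the three kinds of nodes first, directly after $u_0$, and last, respectively. The choices of $v$ sum to $0$ if $v\in A\setminus A_0$, and to $1$ otherwise. Thus $M$ is the inclusion matrix itself. Finally, $c=(1-1+1)^m=1$. ■

We first apply the lemma with $j=2$ and independently chosen variables.

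**Theorem 2** *With free scores, every algorithm that solves the arc problem has $TS=\Omega\big((1+\sqrt3)^n/n\big)$.*

**Proof** Let $3t\le m$ and $K=(3t)!/t!^3$. Put each variable $y_1(A)$ and $y_2(A)$ with $|A|=2t$ into $B$ independently with probability $p=K^{-1/2}$.

A set $U\subseteq V$ of size $3t$ is the union of exactly $K$ ordered pairs of sets of size $2t$. Let $J$ count the pairs whose two variables are both in $B$. Then $\mathbb EJ=1$. Each pair shares a variable with fewer than $2\binom{2t}{t}$ others, and $K\ge\binom{2t}{t}^2$. Therefore

$$\mathbb EJ^2\le Kp^2+K^2p^4+2K\binom{2t}{t}p^3\le4.$$

By the Cauchy–Schwarz inequality, $U$ is a union of $B$ with probability at least $1/4$. Lemma 1 and (2) now give

$$288\,TS\ge\binom m{3t}\sqrt K.$$

Choose $3t=m\sqrt3/(1+\sqrt3)+O(1)$. By Stirling's formula, $K=\Theta(3^{3t}/m)$ and $\binom m{3t}3^{3t/2}=\Theta\big((1+\sqrt3)^m/\sqrt m\big)$. ■

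When the space is small, derivatives of higher order give more.

**Theorem 3** *With free scores and $n\ge4$, every algorithm that solves the arc problem has*

$$T\ge \frac{1}{648}\,3^n\,2^{-2\sqrt{n\log(18S)}}.$$

*In particular, space $2^{o(n)}$ requires time $3^{n-o(n)}$.*

**Proof** Partition $V$ into parts $V_1,\dots,V_j$ of size at most $\lceil m/j\rceil$. Choose $C\subseteq V$ uniformly at random, and let

$$B=\{\,y_i(C\cup D): 1\le i\le j,\ D\subseteq V_i\,\}.$$

Every superset of $C$ in $V$ is a union of $B$, so the expected rank is at least $\mathbb E\,2^{m-|C|}=(3/2)^m$. A variable $y_i(A)$ belongs to $B$ only if $C$ and $A$ agree outside $V_i$. This has probability at most $2^{m/j+1-m}$. By (2),

$$3^m\le24\,(6S)^{j-1}\,2^{m/j}\,T. \tag{4}$$

Since $m=n-j-2$, we get $3^n\le648\,(18S)^{j-1}2^{n/j}T$. Take $j=\lceil\sqrt{n/\log(18S)}\,\rceil$, which is at most $n-2$. ■

### 3.2 BOUNDED INDEGREE

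With bounded indegree the zeta transforms in (1) are cheap. We show that the sum over linear orders still forces a tradeoff. The blocks will be indexed by ideals of an order with two buckets, and their rank will come from sets that are not ideals.

**Theorem 4** *With a free prior and any $k\ge1$, every algorithm that solves the arc problem has $TS=\Omega\big((27/4)^{n/2}/n\big)$.*

**Proof** Let $N=V\cup\{u_0,u_1,u_2,z\}$, and take the arc from $u_0$ to $z$. At the base point, set the following inputs to $1$ and all others to $0$:

- every $\beta_v(\emptyset)$, and $\beta_z(\{u_0\})$;
- $\rho_z(\emptyset)$ and $\rho_z(N\setminus\{z\})$;
- every $\rho_v(A)$ with $v\in V$, and every $\rho_{u_i}(A)$ with $z\in A$.

For $A\subseteq V$ put

$$y_1(A)=\rho_{u_1}(A),\quad y_0(A)=\rho_{u_0}(A\cup\{u_1\}),\quad y_2(A)=\rho_{u_2}(A\cup\{u_0,u_1\}).$$

Again $Q'=0$. A contributing order has $z$ first or last. At the base point only the former kind survives, so $c=(n-1)!$. In $W_1$ the node $z$ must be last. Thus $W_1$ is trilinear, and the coefficient of $y_1(A_1)y_0(A_0)y_2(A_2)$ counts the orders with the specified predecessor sets. It is nonzero if and only if $A_1\subseteq A_0\subseteq A_2$.

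Let $t=\lfloor m/6\rfloor$ and fix $V'\subseteq V$ of size $6t$. Choose $C\subseteq V'$ of size $3t$ uniformly at random, and let

$$B=\{y_1(A_1):A_1\subseteq C,\ |A_1|=2t\}\cup\{y_2(A_2):C\subseteq A_2\subseteq V',\ |A_2|=4t\}.$$

Match the row $(A_1,A_2)$ with the column $y_0(A_0)$, where $A_0=A_1\cup(A_2\setminus C)$. The matched entry is nonzero. If a row $(A_1',A_2')$ is nonzero in this column, then $A_1'\subseteq A_1$ and $A_2\subseteq A_2'$, and the sizes force equality. We have found a nonsingular diagonal submatrix, so $r_2(g,B)\ge\binom{3t}{t}^2$.

By symmetry we may take $p=\binom{3t}{t}/\binom{6t}{2t}$. Then (2) gives

$$72\,TS\ge\binom{3t}{t}\binom{6t}{2t}=\Theta\big((27/4)^{3t}/t\big).\qquad■$$

### 3.3 TWO TIGHT CASES

Call a DAG *two-layer* if every parent is a root, that is, has no parents itself. Under a structure-modular prior restricted to these DAGs, summing over the set $C$ of roots gives the total weight

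$$\sum_{C\subseteq N}\ \prod_{v\in C}\beta_v(\emptyset)\prod_{v\notin C}\big(\hat\beta_v(C)-\beta_v(\emptyset)\big).$$

Setting suitable scores of $z$ to zero gives $W_0$ and $W_1$. Similarly, inclusion–exclusion expresses the *cover sum* of set functions $y_0,\dots,y_n$ on $N$ as

$$\sum_{A_0\cup\dots\cup A_n=N}\ \prod_i y_i(A_i)=\sum_{C\subseteq N}(-1)^{n-|C|}\prod_i\hat y_i(C).$$

Both expressions can be computed in time and space $O^*(2^n)$ by the fast zeta transform, or directly in time $O^*(3^n)$ and polynomial space. For covers, this is the method of Björklund et al. (2009). The direct computation turns out to be optimal.

**Corollary 5** *In polynomial space, and indeed in space $2^{o(n)}$, the optimal time is $3^{n\pm o(n)}$ both for the arc problem on two-layer networks and for evaluating the cover sum.*

**Proof** For two-layer networks, let $N=V\cup\{u_0,\dots,u_j,w,z\}$ and take the arc from $w$ to $z$. Let the nonzero base scores be $\beta_w(\emptyset)=\beta_{u_i}(\{z\})=1$, and $\beta_v(\emptyset)=\beta_v(\{w\})=1$ for $v\in V\cup\{z\}$. Put $y_i(A)=\beta_{u_i}(A)$. If the arc is present, then $z$ cannot be a parent. Summing over the set $C$ of roots in $V$ gives (3) with $c_C=1$. Also $Q'=0$ and $c=2^m$.

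For the cover sum, let $g$ be the sum itself and $V=N$. Theorem 8 gives (2) for this function too. At the base point, let $y_i(\emptyset)=1$ for $i>j$ and let all other inputs vanish. The coefficient matrix $M(A,A_0)$ is then the indicator of $N\setminus A_0\subseteq A$, which is nonsingular.

In both cases the conclusion of Lemma 1 holds, and hence so does (4). Choose $j$ as in Theorem 3. ■

## 4 COUNTING TAYLOR COEFFICIENTS

We now prove (2). The use of blocks follows Nechiporuk (1966), and especially Kalorkoti (1985), who bounded formula size by counting algebraically independent coefficients. Abelson (1980) used ranks of derivatives to bound the number of reals that must be communicated. Counting Taylor coefficients of a composition is a classical argument going back to Hilbert. For us, the purpose of truncating the Taylor series is that a program with several registers can do arbitrarily complicated work between two reads.

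The *$j$-jet* of a function at a point is its Taylor polynomial of degree $j$ without the constant term, viewed as a vector of coefficients. We use the following standard facts (Bochnak et al., 1998, Chapter 2). The closure of a semialgebraic set, and its image under a rational map, are semialgebraic and have no larger dimension. A semialgebraic set that contains an $r$-dimensional smooth manifold has dimension at least $r$.

**Lemma 6** *Let $R,S,j\ge1$. There is a semialgebraic set of dimension at most $6R(3S)^{j-1}$ that contains all $j$-jets of all programs with $S$ registers that read the variables $\xi_1,\dots,\xi_R$ once each, in this order.*

**Proof** The space of all $j$-jets has dimension at most $R(R+1)^{j-1}$. This settles the cases $j=1$ and $R\le S$.

Otherwise, cut the program into $q=\lceil R/S\rceil\le2R/S$ stages of $S$ reads each, the last possibly shorter. Let $\xi^a$ be the variables read in stage $a$, and $s_a$ the register contents after it. Shift all coordinates so that they vanish at the point of expansion. Then $s_0=0$ and

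$$s_a=P_a(s_{a-1},\xi^a)+H_a(s_{a-1},\xi^a)+\text{terms of degree above }j,$$

where $P_a$ collects the terms of degrees $1$ to $j-1$ and $H_a$ is homogeneous of degree $j$.

Define $\tilde s_0=0$ and $\tilde s_a=P_a(\tilde s_{a-1},\xi^a)$. Let $\ell_a$ be the linear part of $\tilde s_a$ as a function of $\xi$. Let $M_a$ be the derivative of $P_a$ at zero with respect to its first argument. By induction on $a$, the difference $s_a-\tilde s_a$ has no terms of degree below $j$, and its part $d_a$ of degree $j$ satisfies

$$d_a=M_ad_{a-1}+H_a(\ell_{a-1},\xi^a).$$

Indeed, substituting a difference of order $j$ into a nonlinear term of $P_a$ changes only terms of degree above $j$. Likewise, only the linear part of $s_{a-1}$ matters in $H_a$, and it equals $\ell_{a-1}$ because $j\ge2$.

Let $h_a$ be the first coordinate of $M_q\cdots M_{a+1}H_a$. The $j$-jet of the output is the $j$-jet of the first coordinate of $\tilde s_q$, plus $\sum_a h_a(\ell_{a-1},\xi^a)$. It is therefore a fixed polynomial function of the coefficients of the maps $P_a$ and the scalar forms $h_a$. Each stage has at most

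$$S(2S+1)^{j-1}+(2S)^j\le(3S)^j$$

such coefficients. Their total number is at most $6R(3S)^{j-1}$. ■

**Lemma 7** *Suppose a program with $S$ registers makes $R\ge1$ reads of variables in a block $B$. Then its $j$-jets with respect to $B$, at all points of its domain, lie in one semialgebraic set of dimension at most $6R(3S)^{j-1}$.*

**Proof** Fix a point. Replace each read outside $B$ by an update that loads the corresponding constant. Replace the reads in $B$ by distinct new variables. Lemma 6 applies to the resulting program. Identifying the copies of each variable recovers the original jet. This identification is a linear map on jets that does not depend on the point. ■

It remains to extract a single program from an algorithm.

**Theorem 8** *Suppose an algorithm with time $T$ and space $S$ evaluates a rational function $g$, or decides the arc, in which case let $g=\psi$. Then (2) holds for every random block that contains each variable of $g$ with probability at most $p$.*

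**Proof** We find one program with at most $T$ reads such that, for every block $B$,

$$r_j(g,B)\le12\,(6S)^{j-1}R, \tag{5}$$

where $R$ is its number of reads in $B$. Since $\mathbb ER\le pT$, this suffices. To prove (5), it is enough to show that on some nonempty open set the $j$-jets of $g$ with respect to $B$ lie in a semialgebraic set of dimension at most $12(6S)^{j-1}R$. Indeed, the map from points to jets has rank at least $r_j(g,B)$ somewhere in that open set, so its image contains a manifold of that dimension.

First, suppose the algorithm evaluates $g$. It has countably many paths to leaves, so the program along one path agrees with $g$ on a set of positive measure. By analyticity they agree on a nonempty open set, and Lemma 7 applies. If $R=0$, then $g$ does not depend on $B$ and (5) is trivial.

Second, suppose the algorithm decides the arc. Write the input as $(x_0,x)$, and consider a positive input of the form $(\psi(x),x)$. Each test in the run examines the value of a program, namely the path leading to it. One of these programs must vanish at this input without vanishing identically near it. Otherwise a whole neighborhood would follow the same path, although both answers occur in every neighborhood.

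There are countably many tests, so one program $h$ has this property for a set of $x$ that is not null. By analyticity, $h(\psi(x),x)=0$ throughout a neighborhood of one such $x$. Expand $h$ there in powers of $x_0-\psi(x)$. Let $e\ge1$ be the least exponent whose coefficient is not identically zero, and move $x$ slightly so that this coefficient is nonzero. In a small connected neighborhood we then have

$$h=(x_0-\psi(x))^e\,w,$$

with $w$ analytic and nowhere zero. The function $\varphi=(x_0-\psi(x))\,|w|^{1/e}$ is analytic there. Its zero set is the graph of $\psi$, and $\partial\varphi/\partial x_0\ne0$ on the graph.

On the side $x_0>\psi(x)$ we have $\varphi=|h|^{1/e}$, so one further update turns $h$ into a program for $\varphi$. If $R=0$, then $\varphi$, and hence $\psi$, does not depend on $B$. Otherwise, modify the program to read $x_0$ once and keep it in an extra register. It now has at most $2S$ registers and makes at most $2R$ reads in $B\cup\{x_0\}$. By Lemma 7, the $j$-jets of $\varphi$ with respect to $B\cup\{x_0\}$ on this side lie in a semialgebraic set of dimension at most $12(6S)^{j-1}R$. By continuity, the jets on the graph lie in its closure.

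Finally, implicit differentiation of $\varphi(\psi(x),x)=0$ expresses the $j$-jet of $\psi$ with respect to $B$ as a fixed rational function of these jets. Its denominators are powers of $\partial\varphi/\partial x_0$, which is nonzero. This proves (5). ■

## 5 NESTED BUCKET ORDERS

We turn to the upper bound. We compute (1) given access to the values $\alpha_v(A)$, and we now count all operations and all memory.

The algorithm splits the nodes into two sets $X$ and $Y$. An outer loop fixes a bucket order on $X$. Inside it, the forward and backward sums use separate loops over bucket orders on $Y$. The costs of the two inner loops are thus added rather than multiplied, as in the divide-and-conquer algorithm of Gurevich and Shelah (1987). We also restrict how many nodes of $X$ and $Y$ a prefix may contain; restrictions of this kind appear in Dallant and Kozma (2026). We first show how to impose them while counting each linear order exactly once.

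Fix a large constant $r$ divisible by $14$, and let $n_i=\lfloor in/r\rfloor$ for $0\le i\le r$. Partition $N$ into $q=\lceil\sqrt n\,\rceil$ chunks of at most $q$ nodes. The *profile* of a linear order records, for each $i$ and each chunk, how many of the first $n_i$ nodes belong to the chunk. There are at most $(q+1)^{qr}=2^{o(n)}$ profiles.

Fix a profile. Call a set $I$ with $n_i\le|I|\le n_{i+1}$ *admissible* if its count in every chunk lies between the counts recorded for $i$ and $i+1$. A linear order has the given profile if and only if all its prefixes are admissible.

For large $n$ there is a union $X$ of chunks such that every admissible set $I$ satisfies

$$\Big|\,|I\cap X|-\tfrac35|I|\,\Big|\le 2n/r. \tag{6}$$

To see this, include each chunk independently with probability $3/5$. For each size $n_i$, the count $|I\cap X|$ depends only on the profile and $X$, and has variance $O(n^{3/2})$. By Chebyshev's inequality, with positive probability all $r+1$ counts are within $n^{4/5}$ of their means. Intermediate sizes add an error of at most $n/r+1$. We can find $X$ by trying all $2^q$ unions.

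Let $Y=N\setminus X$, $a=\lfloor2n/7\rfloor$, $h=\lfloor n/2\rfloor$, and $b=\lfloor5n/7\rfloor$. For a linear order, let $X'$ be the part of $X$ among its first $h$ nodes. Let $Y'$ and $Y''$ be the parts of $Y$ among its first $a$ and $b$ nodes. The profile determines the sizes of these three sets, and the loops below run over subsets of those sizes.

Give the step from $I$ to $I\cup\{v\}$ the weight $\alpha_v(I)$. The *forward sum* at $I$ over a family of sets is the sum, over the chains of such steps from $\emptyset$ to $I$ within the family, of the product of the weights. The *backward sum* uses chains from $I$ to $N$. Both are computed one cardinality at a time, storing only the sets reached.

**Algorithm 1** (nested bucket orders)

Input: the functions $\alpha_v$.

Output: the sum (1).

1. Let $Z=0$.
2. For each profile, find $X$ and $Y$. Then, for each $X'\subseteq X$:
   - (a) Let $F(M)=G(M)=0$ for all admissible $M$ with $|M|=h$ and $M\cap X=X'$.
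   - (b) For each $Y'\subseteq Y$, compute the forward sums over the admissible sets $I$ with $|I|\le h$ and $I\cap X\subseteq X'$, where $I\cap Y\subseteq Y'$ if $|I|\le a$, and $I\cap Y\supseteq Y'$ if $|I|\ge a$. Add the sum at each $M$ to $F(M)$.
   - (c) For each $Y''\subseteq Y$, compute the backward sums over the admissible sets $I$ with $|I|\ge h$ and $I\cap X\supseteq X'$, where $I\cap Y\subseteq Y''$ if $|I|\le b$, and $I\cap Y\supseteq Y''$ if $|I|\ge b$. Add the sum at each $M$ to $G(M)$.
   - (d) Add $\sum_M F(M)G(M)$ to $Z$.
3. Return $Z$.

**Lemma 9** *Algorithm 1 returns the sum (1).*

**Proof** An admissible chain from $\emptyset$ to $M$ is counted in step (b) exactly once, namely when $Y'$ is the intersection of $Y$ with its member of size $a$. The same holds in step (c) for chains from $M$ to $N$. Hence $F(M)G(M)$ is the total weight of the linear orders with the current profile and the prefix $M$. Every linear order determines its profile, $M$, and $X'$ uniquely. ■

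We now bound the space, ignoring factors $2^{O(n/r)}$. The tables $F$ and $G$ have at most $2^{|Y|}$ entries, which is $2^{2n/5}$ by (6).

Consider the sets $I$ of size $tn$ in step (b). Up to errors $O(n/r)$, we have

$$|X'|=\tfrac{3n}{10},\quad |Y'|=\tfrac{4n}{35},\quad |Y\setminus Y'|=\tfrac{2n}7,\quad |I\cap X|=\tfrac{3tn}5,\quad |I\cap Y|=\tfrac{2tn}5.$$

Apply the inequality $\binom li\le(1+\lambda)^l\lambda^{-i}$ with $\lambda=s^2$ to the choice within $X$, and with $\lambda=s^{-3}$ to the choice within $Y$. The factors that depend on $t$ cancel.

If $|I|\le a$, then $I\cap Y$ is a subset of $Y'$. With $s=0.8$, the number of sets is at most

$$(1+s^2)^{3n/10}(1+s^{-3})^{4n/35}<2^{0.3927n}.$$

If $|I|\ge a$, then $I$ contains $Y'$ and $2tn/5-4n/35$ further nodes of $Y$. With $s=1.83$, the number of sets is at most

$$(1+s^2)^{3n/10}(1+s^{-3})^{2n/7}s^{-12n/35}<2^{0.3997n}.$$

Step (c) is symmetric under complementation. Thus the space is $2^{2n/5+O(n/r)}$.

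There are at most $2^{|X|}$ choices of $X'$. The inner loops have $2^{(2/5)H(2/7)n+O(n/r)}$ rounds, where $H$ is the binary entropy function. Each round takes time within a polynomial factor of the space bound. The total time is therefore $2^{\tau n+O(n/r)}$, where

$$\tau=\tfrac35+\tfrac25H(\tfrac27)+\tfrac25<1.3453.$$

Since $2^{1.3453}<2.541$ and $2^{2/5}<1.32$, a large enough $r$ absorbs the error terms and any polynomial factors. With bounded indegree, each $\alpha_v(A)$ takes polynomial time to evaluate, and two sums of the form (1) give the probability of an arc. We have proved the following.

**Theorem 10** *The sum (1) can be computed over any commutative semiring in time $O(2.541^n)$ and space $O(1.32^n)$. Within the same bounds, one can compute the exact posterior probabilities of all arcs under an order-modular prior with bounded indegree.*

By Theorems 4 and 10, the optimal time–space product with a free prior lies between $\Omega(2.598^n)$ and $O(3.36^n)$.
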